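# THE WORST-CASE STRESS OF AN ELASTIC SHAPE UNDER NORMAL BOUNDARY PERTURBATIONS: SHARP EXPONENTS AND THE LIMITS OF LINEARIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how far the linearized worst-case functional of Allaire and Dapogny can be trusted for the stress criterion $\int k|\sigma|^p$, $p\ge2$. We consider an isotropic elastic body without body forces, whose smooth free boundary is displaced along its normal by at most a small amount $m$, with no bound on the slope. The nominal stress is assumed not to vanish identically on the part of this boundary which is both uncertain and seen by the weight $k$. In two dimensions, the worst case is finite if and only if $p<4$, and for $p$ close to $4$ it exceeds the nominal cost by an amount of order $m/(4-p)$. The linearization is correct at first order for $p=2$. For every $2<p<4$, it is wrong at first order whenever the shape gradient vanishes at a stressed point of that part of the boundary. In three dimensions, the worst case is infinite for every $p>2$. The main tool is a weak $L^4$ estimate for plane stresses below a graph, whose constant does not depend on the slope of the graph.

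## Contents

1. Introduction
2. General setting and main notations
3. A stress estimate which does not depend on the slope
4. Worst-case stress in two space dimensions
5. Worst-case stress in three space dimensions

## 1. Introduction

A manufacturing tolerance says how far the surface of a part may lie from its nominal position. It says nothing about the scratches and notches which fit within that distance. These have little effect on stiffness, but they concentrate stress, which makes the worst value of a stress criterion a delicate quantity.

Geometric uncertainty is commonly handled in one of two deterministic ways. The first is to test a few scenarios, typically an eroded and a dilated shape; see [7] for stress constraints. The second is to linearize the cost with respect to the perturbation. This is the method of Allaire and Dapogny [1]; see [15] for a recent relative. For the criterion $\int k|\sigma|^p$, it yields the nominal cost plus the tolerance $m$ times a weighted $L^1$ norm of the shape gradient [1, Theorem 15]. This functional is presented in [1] as a formal approximation, and is minimized numerically for $p=2$ and $p=5$.

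The aim of this article is to compare it with the true worst case. We treat normal perturbations of a smooth free boundary, for an isotropic material without body forces. Provided that the uncertain boundary carries some stress at a point where $k>0$, we prove the following.

- *In two dimensions, the critical exponent is $4$.* The worst case is infinite for $p\ge4$. For $2\le p<4$, the loss is at most $Cm/(4-p)$, and this is sharp as $p\to4$.
- *In two dimensions, $p=2$ is the only exponent $p\geq2$ for which the linearization is always correct at first order.* For each $2<p<4$, there is an example where it predicts no loss at all, while the true loss is of order $m$.
- *In three dimensions, the critical exponent is $2$.* The worst case is infinite for every $p>2$, however small the tolerance.

That one planar crack produces a stress outside $L^4$ is classical. The difficulty is to show that no accumulation of notches does worse. Estimates in Lipschitz domains [6, 14] do not settle this, since their constants depend on the Lipschitz constant. The decay estimates of Kondrat'ev and Oleinik [10] (see also [11]) are independent of the slope, but they bound the strength of each singularity, not the number of singularities. For the Laplacian in simply connected domains, the corresponding question is Brennan's conjecture [4], a proof of which is given in the preprint [13]. That problem concerns conformal maps, whereas the biharmonic equation of plane elasticity is not conformally invariant and has no maximum principle. We are not aware of an earlier slope-independent estimate with the sharp exponent for this equation.

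Several ingredients are borrowed: Savaré's translation argument [14], the level set method of Caffarelli and Peral [5], the compactness method of [3] (used for rough boundaries in [9, 16]), the first-order field below a wavy surface [8], and the Neumann sieve [12]. The main new observation is that translations in a *single* direction are enough. They control two of the three components of the stress, and the third is recovered because solutions which are invariant in that direction are one-dimensional, hence bounded.

The article is organized as follows. Section 2 describes the model and states the results. Section 3 proves the slope-independent estimate. Sections 4 and 5 deal with the worst case in two and three dimensions respectively.

## 2. General setting and main notations

### 2.1. Description of the model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain, with Hooke's law $Ae=2\mu e+\lambda\operatorname{tr}(e)I$, where $\mu>0$ and $\lambda+2\mu/d>0$. It is clamped on a closed set $\Gamma_D\subset\partial\Omega$ and loaded by $g\in L^2(\Gamma_N)^d$ on a closed set $\Gamma_N\subset\partial\Omega$. The rest $\Gamma$ of the boundary is free, and of class $C^\infty$. Either $\Gamma_D$ has positive measure, or it is empty, $g$ is balanced, and displacements are taken modulo rigid motions. For a shape $\omega$ with the same clamped and loaded parts, $u_\omega\in H^1_{\Gamma_D}(\omega)^d$ solves
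$$\int_\omega Ae(u_\omega):e(w)\,dx=\int_{\Gamma_N}g\cdot w\,ds\qquad\forall w\in H^1_{\Gamma_D}(\omega)^d .$$
The stress $\sigma_\omega=Ae(u_\omega)$ is always extended by $0$ outside $\omega$.

We fix a weight $k\ge0$ and a cutoff $0\le\chi\le1$, both in $C_c^\infty(\mathbb R^d\setminus(\Gamma_D\cup\Gamma_N))$. For $p\ge2$, and with $|\cdot|$ the Frobenius norm, the cost is
$$S(\omega)=\int k\,j(\sigma_\omega)\,dx,\qquad j(\sigma)=|\sigma|^p .$$

Choose relatively open sets $\Gamma_0\Subset\Gamma_1\Subset\Gamma$ with $\Gamma\cap(\operatorname{supp}k\cup\operatorname{supp}\chi)\subset\Gamma_0$. In a thin tubular neighborhood $U$ of $\Gamma_1$, we use normal coordinates $x=s+yn(s)$, so that $\Omega\cap U=\{y<0\}$. The perturbations and the perturbed shapes are
$$\mathcal V_m=\{v:\Gamma\to\mathbb R\text{ Lipschitz},\ |v|\le m\chi\},\qquad \Omega_v=(\Omega\setminus U)\cup\{y<v(s)\},$$
where $m>0$ is always small compared with the thickness of $U$. This is the normal model (58) of [1]. The worst-case functional and its linearization [1, (73)] are
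$$\mathcal J_m=\sup_{v\in\mathcal V_m}S(\Omega_v),\qquad \tilde{\mathcal J}_m=S(\Omega)+m\int_\Gamma\chi|G|\,ds .$$
Here $G=k\,j(\sigma_\Omega)+\sigma_\Omega:e(q_\Omega)$, and the adjoint state $q_\Omega\in H^1_{\Gamma_D}(\Omega)^d$ solves
$$\int_\Omega A\big(e(q_\Omega)+k\,j'(\sigma_\Omega)\big):e(w)\,dx=0\qquad\forall w\in H^1_{\Gamma_D}(\Omega)^d .$$

We use the following classical consequences of elliptic regularity. Locally in $\Omega\cup\Gamma$, $u_\Omega$ is smooth and $q_\Omega$ is $C^1$, with bounds uniform in $p\in[2,4]$. For fixed $v_0\in C_c^\infty(\Gamma_0)$, the state of $\Omega_{mv_0}$, transported to $\Omega$, is $u_\Omega+O(m)$ in $C^\infty_{loc}(\Omega\cup\Gamma)$. The same is true of the adjoint state near points where $\sigma_\Omega\ne0$, and everywhere in $\Omega\cup\Gamma$ if $p=2$. Finally, Hadamard's formula holds (see [2]):
$$S(\Omega_{mv_0})=S(\Omega)+m\int_\Gamma Gv_0\,ds+o(m).\tag{1}$$

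**Definition 1.** *A point $x_0\in\Gamma$ is* active *if $\chi(x_0)\,k(x_0)\,|\sigma_\Omega(x_0)|>0$.*

### 2.2. Statement of the results

**Theorem 1.** *Let $d=2$. There exist $m_0,c,C>0$, independent of $p$, such that the following holds for $0<m\le m_0$.*

*(i) For all $v\in\mathcal V_m$ and $t\ge C$,*
$$\big|\{x\in\operatorname{supp}k:\ |\sigma_{\Omega_v}(x)|>t\}\big|\le Cm\,t^{-4}.\tag{2}$$
*Moreover, $\mathcal J_m-S(\Omega)\le Cm/(4-p)$ for $2\le p<4$.*

*(ii) If there is an active point, then $\mathcal J_m=+\infty$ for $p\ge4$, and*
$$\mathcal J_m-\tilde{\mathcal J}_m\ge\Big(\frac c{4-p}-C\Big)m\qquad\text{for }2\le p<4 .$$

**Theorem 2.** *Let $d=2$.*

*(i) If $p=2$, then $\mathcal J_m=\tilde{\mathcal J}_m+o(m)$ as $m\to0$.*

*(ii) If $2<p<4$ and $G$ vanishes at some active point, then $\liminf_{m\to0}(\mathcal J_m-\tilde{\mathcal J}_m)/m>0$.*

**Theorem 3.** *Let $d=3$ and $p>2$. If there is an active point, then $\mathcal J_m=+\infty$, however small $m>0$ is.*

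**Remark 1.** The profiles in our lower bounds are compactly supported in $\{\chi>0\}$. The corresponding shapes have the form $(I+\chi V)(\Omega)$, with $\|V\|_{L^\infty}\le m$ and $I+\chi V$ bi-Lipschitz. The lower bounds therefore also hold in the larger model (57) of [1]. The upper bounds are proved only for normal perturbations. Extending Theorem 1(i) to all planar homeomorphisms would be a biharmonic counterpart of Brennan's conjecture, which we do not address.

### 2.3. Stress formulation and Airy functions

Equip symmetric $L^2$ fields on $\mathbb R^d$ with the product $\langle\sigma,\tau\rangle=\int A^{-1}\sigma:\tau$ and its norm $\|\cdot\|$. Let $\Sigma(\omega)$ be the set of fields which vanish outside $\omega$ and satisfy $\int\sigma:e(w)=\int_{\Gamma_N}g\cdot w$ for all $w\in H^1_{\Gamma_D}(\mathbb R^d)^d$. Let $\Sigma_0(\omega)$ be the same set for $g=0$. Both increase with $\omega$, and $\sigma_\omega$ is the element of $\Sigma(\omega)$ orthogonal to $\Sigma_0(\omega)$. Hence
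$$\omega\subset\omega_0\quad\Longrightarrow\quad\|\sigma_\omega\|^2-\|\sigma_{\omega_0}\|^2=\|\sigma_\omega-\sigma_{\omega_0}\|^2 .\tag{3}$$

If $\omega_0$ has a smooth free boundary, its *adjoint stress* $\tau_{\omega_0}=A(e(q_{\omega_0})+kj'(\sigma_{\omega_0}))1_{\omega_0}$ belongs to $\Sigma_0(\omega_0)$. It represents the linear form $\eta\mapsto\int kj'(\sigma_{\omega_0}):\eta$ on that space. Set $D(\sigma,\sigma')=j(\sigma')-j(\sigma)-j'(\sigma):(\sigma'-\sigma)$. For $\omega\subset\omega_0$, the field $\sigma_\omega-\sigma_{\omega_0}$ lies in $\Sigma_0(\omega_0)$ and is orthogonal to $\Sigma_0(\omega)$, so that
$$S(\omega)-S(\omega_0)=\int kD(\sigma_{\omega_0},\sigma_\omega)\,dx+\langle\tau_{\omega_0}-\eta,\ \sigma_\omega-\sigma_{\omega_0}\rangle\qquad\forall\eta\in\Sigma_0(\omega).\tag{4}$$

Now let $d=2$. We identify $s$ with arc length, and write $e_s$ for the unit tangent and $\mathcal A\varphi=\operatorname{cof}\nabla^2\varphi$. A field in $\Sigma(\Omega_v)$ or $\Sigma_0(\Omega_v)$ is divergence free in $U$. It thus equals $\mathcal A\varphi$ there, for a unique $\varphi\in H^2_{loc}(U)$ vanishing on $\{y>v\}$, its *Airy function*. Indeed, this is true in coordinate rectangles, where $\{y>v\}$ is connected, and the local functions agree by uniqueness.

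We call *test function* any compactly supported $\phi\in H^2(U)$ which vanishes on $\{y>v\}$. For such a function, $\mathcal A\phi\in\Sigma_0(\Omega_v)$.

Multiplying $A$ by a constant changes neither $S$ nor $G$. By isotropy, we may then assume that $A^{-1}\sigma:\sigma=|\sigma|^2+c_A\det\sigma$ for a constant $c_A$. The determinant being a null Lagrangian, $\langle\mathcal A\varphi,\mathcal A\phi\rangle=\int\nabla^2\varphi:\nabla^2\phi$ whenever $\phi$ has compact support. The Airy function of $\sigma_{\Omega_v}$ therefore satisfies
$$\varphi=0\text{ on }\{y>v\},\qquad\int\nabla^2\varphi:\nabla^2\phi\,dx=0\quad\text{for every test function }\phi .\tag{5}$$
On $\Gamma$, we have $\sigma_\Omega=\alpha\,e_s\otimes e_s$ and $\tau_\Omega=\beta\,e_s\otimes e_s$ for scalar functions $\alpha,\beta$, and
$$G=\alpha\beta-(p-1)k|\alpha|^p .\tag{6}$$

**Notations.** The letters $c,C$ denote positive constants which may change from line to line, and $\langle f\rangle_B$ is the mean of $f$ over $B$. For $s_0\in\Gamma_0$, we write $R_r=\{|s-s_0|<r,\ |y|<r\}$. We fix $\vartheta\in C_c^\infty(-2,2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$.

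## 3. A stress estimate which does not depend on the slope

**Theorem 4.** *Let $d=2$. There exist $r_0,C>0$, depending only on $\Gamma_0$ and $U$, with the following property. Let $s_0\in\Gamma_0$ and $r\le r_0$, and let $v$ be any continuous function with $|v|\le r$. If $\varphi\in H^2(R_{6r})$ satisfies (5) in $R_{6r}$, then*
$$\sup_{t>0}\ t^4\,\big|\{x\in R_r:\ |\nabla^2\varphi|>t\}\big|\le\frac C{r^2}\Big(\int_{R_{6r}}|\nabla^2\varphi|^2dx\Big)^2 .$$

By scaling, we assume throughout this section that $r=1$ and $\int_{R_6}|\nabla^2\varphi|^2=1$. For small $r_0$, the coordinates $(s,y)$ are then as close as we wish to Cartesian ones in $C^4$. Since $\varphi=0$ for $y>1$, we have $\|\varphi\|_{H^2(R_6)}\le C$. Set $F=|\nabla^2\varphi\,n|$. The proof relies on the following lemma, which is established afterwards.

**Lemma 5.** *There is an absolute constant $C_0$ such that, for every $\eta>0$, there exists $\varepsilon>0$ with the following property. If $B$ is a disc of radius at most $\varepsilon$ with $4B\subset R_3$, and if*
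$$\langle|\nabla^2\varphi|^2\rangle_{4B}\le t^2,\qquad\langle F^2\rangle_{4B}\le\varepsilon t^2,$$
*then $\langle(|\nabla^2\varphi|-C_0t)_+^2\rangle_B\le\eta t^2$.*

*Proof of Theorem 4.*

• *Translation along the normal.* Take $\zeta\in C_c^\infty(R_6)$ with $\zeta\ge0$ and $\zeta=1$ on $R_5$. For small $h>0$, set $\varphi_h(s,y)=\varphi(s,y+h\zeta(s,y))$. This function vanishes on $\{y>v\}$, whatever the slope of $v$, so $\varphi_h-\varphi$ is a test function. By (5), followed by a change of variables which is $O(h)$-close to the identity in $C^2$,
$$\int|\nabla^2(\varphi_h-\varphi)|^2=\int|\nabla^2\varphi_h|^2-\int|\nabla^2\varphi|^2\le Ch .$$
Let $\psi=\zeta_1\varphi$, where $\zeta_1\in C_c^\infty(R_4)$ equals $1$ on $R_3$, and regard $\psi$ as a function of $(s,y)\in\mathbb R^2$. We obtain
$$\|\psi(\cdot,\cdot+h)-\psi\|^2_{H^2(\mathbb R^2)}\le Ch\tag{7}$$
for small $h>0$, and hence for all $h>0$.

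• *A weak $L^4$ bound for $F$.* By Plancherel's theorem, (7) gives $\int|e^{ih\xi_2}-1|^2|\xi|^4|\hat\psi|^2d\xi\le Ch$. The mean of $|e^{ih\xi_2}-1|^2$ over $0<h<1/\Lambda$ is at least $c\min(1,\xi_2^2/\Lambda^2)$, which is at least $c\,\xi_2^2/|\xi|^2$ when $|\xi|>\Lambda$. Thus $W=\nabla_{s,y}\partial_y\psi$ satisfies
$$\int_{|\xi|>\Lambda}|\hat W|^2d\xi\le C/\Lambda\qquad\forall\Lambda>0 .$$
By the Cauchy–Schwarz inequality on dyadic annuli, the part of $W$ with frequencies $|\xi|\le\Lambda$ is bounded by $C_1\Lambda^{1/2}$. Chebyshev's inequality for the remaining part yields $|\{|W|>2C_1\Lambda^{1/2}\}|\le C\Lambda^{-2}$. On $R_3$ we have $F\le C(|W|+|\nabla\varphi|)$, and $\nabla\varphi$ is bounded in $L^4$. Therefore
$$|\{x\in R_3:\ F>t\}|\le Ct^{-4}.\tag{8}$$

• *Recovery of the full Hessian.* Let $f=|\nabla^2\varphi|^21_{R_3}$ and $H=F^21_{R_3}$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. Fix an open Euclidean square $Q_0$ with $R_1\subset Q_0\subset R_2$. The set $E(t)=Q_0\cap\{\mathcal Mf>t\}$ is open, with measure at most $C/t$. Up to a null set, it is the disjoint union of the maximal dyadic subsquares $Q$ of $Q_0$ which it contains. For large $t$, these squares are small, and the parent of each contains a point where $\mathcal Mf\le t$.

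Given $\eta$, let $\varepsilon$ be as in Lemma 5. Suppose that $Q$ contains a point where $\mathcal MH\le\varepsilon t$, and let $B$ be the concentric disc of radius $2\operatorname{diam}Q$. Then, for an absolute constant $C_2$,
$$\langle f\rangle_{4B}\le C_2t,\qquad\langle H\rangle_{4B}\le C_2\varepsilon t,\qquad\mathcal Mf\le\max\big(C_2t,\mathcal M(f1_B)\big)\text{ on }Q .$$
For $t\ge t_0(\varepsilon)$, Lemma 5 gives $f\le2C_0^2C_2t+f_1$ on $B$, with $f_1\ge0$ and $\int_Bf_1\le C\eta t|Q|$. The weak $(1,1)$ inequality then shows that $|Q\cap E(Nt)|\le C_3\eta|Q|$, for absolute constants $N>1$ and $C_3$.

The other squares are contained in $\{\mathcal MH>\varepsilon t\}$. This set has measure at most $C(\varepsilon t)^{-2}$, by (8) and the boundedness of $\mathcal M$ on weak $L^2$. Choosing $\eta=1/(2C_3N^2)$ and summing over the squares, we get
$$(Nt)^2|E(Nt)|\le\tfrac12\,t^2|E(t)|+C\qquad\forall t\ge t_0 .$$
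By iteration, $t^2|E(t)|\le C$ for all $t>0$. Since $f\le\mathcal Mf$ almost everywhere, the theorem follows. $\square$

The proof of Lemma 5 uses an elementary criterion for strong convergence.

**Lemma 6.** *Let $z_i\rightharpoonup z$ in $H^2(B)$, where $B$ is a disc, and let $0\le\zeta\in C_c^\infty(B)$. If $\int\nabla^2z_i:\nabla^2(\zeta z_i)\to0$ and $\int\nabla^2z:\nabla^2(\zeta z)=0$, then $\int\zeta|\nabla^2(z_i-z)|^2\to0$.*

*Proof.* Expand $\nabla^2(\zeta z_i)$. As $z_i\to z$ in $H^1(B)$, the terms containing derivatives of $\zeta$ pass to the limit. Hence $\int\zeta|\nabla^2z_i|^2\to\int\zeta|\nabla^2z|^2$, which suffices. $\square$

*Proof of Lemma 5.* Suppose that the statement fails for some $\eta$ and a sequence $\varepsilon_i\to0$. After scaling and rotation, we obtain functions $\varphi_i$ on the disc $B_4=B(0,4)$, with $t=1$, and normal fields converging uniformly to $e_2$. In particular, $\nabla\partial_2\varphi_i\to0$ in $L^2(B_4)$. Let $K_i$ be the rescaled set $\{y\ge v\}$. If $K_i$ missed $B_2$, interior estimates for biharmonic functions would give $|\nabla^2\varphi_i|\le C_0$ on $B_1$. So $K_i$ meets $B_2$.

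From every point of $K_i\cap\overline{B_3}$ starts a normal segment of length $1/2$, on which the traces of $\varphi_i$ and $\nabla\varphi_i$ vanish. By Poincaré's inequality, $\varphi_i$ is bounded in $H^2(B_4)$. Along a subsequence, $\varphi_i\rightharpoonup\varphi_*$ in $H^2(B_4)$ and $K_i\cap\overline{B_3}\to K\neq\emptyset$ in the Hausdorff sense. The function $\varphi_*$ is biharmonic in $B_3\setminus K$. By continuity of traces, $\varphi_*$ and $\nabla\varphi_*$ vanish on a vertical segment above each point of $K$. As $\partial_2\varphi_*$ is constant, it is zero, and $\varphi_*=\psi(x_1)$.

Let $I$ be the projection of $K$ on the first axis. Then $\psi=\psi'=0$ on $I$, and $\psi$ is a cubic polynomial on each component of $(-3,3)\setminus I$. A cubic with two distinct double roots is zero, so $\psi=0$ on $[\min I,\max I]$. If one of the two outer components meets $(-1,1)$, its length is between $2$ and $6$. The $L^2$ bound on the affine function $\psi''$ then gives a uniform bound. Thus $|\nabla^2\varphi_*|\le C_0$ on $B_1$, for an absolute constant $C_0$.

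Let $0\le\zeta\in C_c^\infty(B_3)$ equal $1$ on $B_1$. Two integrations by parts on the outer components give $\int\nabla^2\varphi_*:\nabla^2(\zeta\varphi_*)=0$. The same identity holds for $\varphi_i$, by (5). Lemma 6 shows that $\nabla^2\varphi_i\to\nabla^2\varphi_*$ in $L^2(B_1)$. Hence $(|\nabla^2\varphi_i|-C_0)_+\to0$ in $L^2(B_1)$, a contradiction. $\square$

## 4. Worst-case stress in two space dimensions

### 4.1. The upper bound

Fix $\zeta_0\in C_c^\infty(\Gamma_1)$ equal to $1$ on $\Gamma_0$, and let $L=\{s\in\operatorname{supp}\zeta_0,\ |y|<2m\}$. The *truncation* of a field $\sigma$ with Airy function $\varphi$ is
$$\sigma^\flat=\sigma-\mathcal A\big(\zeta_0(s)\vartheta(y/m)\varphi\big).$$
The Airy functions of $\sigma_\Omega$ and $\tau_\Omega$ have bounded Hessians in $L$ and vanish for $y>0$. They are thus $O(m^2)$ in $L$, with gradients $O(m)$. Consequently, for every $v\in\mathcal V_m$,
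$$\sigma_\Omega^\flat\in\Sigma(\Omega_v),\qquad\tau_\Omega^\flat\in\Sigma_0(\Omega_v),\qquad|\sigma_\Omega-\sigma_\Omega^\flat|+|\tau_\Omega-\tau_\Omega^\flat|\le C1_L .\tag{9}$$

**Lemma 7.** *Let $v\in\mathcal V_m$, $\omega=\Omega_v$ and $Y=\sigma_\omega-\sigma_\Omega$. The following holds with constants independent of $v$, $m$ and $p\in[2,4]$.*

*(i) $\|Y\|^2\le Cm$, and $\int_{B(x,r)}|Y|^2\le Cmr$ for $x\in\Gamma_0$ and $r\ge m$.*

*(ii) $c\int k|Y|^p-Cm\le S(\omega)-S(\Omega)\le C\int k|Y|^p+Cm$.*

*Proof.* Extend $u_\Omega$ and $q_\Omega$ to fields $\bar u,\bar q\in H^1(\mathbb R^2)^2$ which are Lipschitz near $\operatorname{supp}\zeta_0$.

(i): By (9), it suffices to estimate $Z=\sigma_\omega-\sigma_\Omega^\flat\in\Sigma_0(\omega)$. Setting $T=(e(\bar u)-A^{-1}\sigma_\Omega^\flat)1_\omega$, we have $|T|\le C1_L$ and
$$\langle Z,\eta\rangle=\int T:\eta\,dx\qquad\forall\eta\in\Sigma_0(\omega).\tag{10}$$
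Taking $\eta=Z$ gives $\|Z\|^2\le Cm$.

Let $\mathcal E(r)=\int_{B(x,r)}|Z|^2$. We claim that, for suitable $\theta,\varepsilon\in(0,1/2)$,
$$r\le\varepsilon,\quad m\le\varepsilon r,\quad mr\le\varepsilon\mathcal E(r)\qquad\Longrightarrow\qquad\mathcal E(\theta r)\le\theta\mathcal E(r).\tag{11}$$
Consider the functions $z\in H^2(B_1)$ which vanish in the upper half disc, are biharmonic in the lower one, and satisfy $\int_{B_1}|\nabla^2z|^2\le1$. Boundary regularity gives $\int_{B_\theta}|\nabla^2z|^2\le C\theta^2$. Fix $\theta$ so that this is at most $\theta/2$.

If (11) failed for a sequence $\varepsilon_i\to0$, the rescaled Airy functions $z_i$ of $Z$ could be normalized so that $\int_{B_1}|\nabla^2z_i|^2=1$ and $\int_{B_\theta}|\nabla^2z_i|^2>\theta$. They vanish on a fixed part of $B_1$, so they are bounded in $H^2$. The rescaled boundaries converge to a diameter. The rescaled right-hand sides in (10) have squared norm at most $Cmr/\mathcal E(r)\to0$. A weak limit $z$ is therefore of the type just considered, and $\zeta z$ belongs to $H^2_0$ of the lower half disc for $\zeta\in C_c^\infty(B_1)$. Lemma 6 gives strong convergence on $B_\theta$, a contradiction.

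By (11), $\mathcal E(\theta r)/(\theta r)\le\max\big(\mathcal E(r)/r,\ m/(\varepsilon\theta)\big)$ for $m/\varepsilon\le r\le\varepsilon$. We conclude by iterating from $\mathcal E(\varepsilon)\le Cm$ and using the monotonicity of $\mathcal E$.

(ii): We have $\int e(\bar q):Y=0$ and $\langle\tau_\Omega,\sigma_\Omega\rangle=\langle\tau_\Omega^\flat,\sigma_\omega\rangle=0$. Hence
$$\int kj'(\sigma_\Omega):Y=\langle\tau_\Omega-\tau_\Omega^\flat,\sigma_\omega\rangle+\int_{\omega\setminus\Omega}e(\bar q):\sigma_\omega .$$
By (9) and (i), this is bounded in absolute value by $C\int_L|\sigma_\omega|\le Cm$. It remains to use the elementary inequalities $c|Y|^p\le D(\sigma_\Omega,\sigma_\omega)\le C(|Y|^2+|Y|^p)$, which hold on $\operatorname{supp}k$ because $\sigma_\Omega$ is bounded there. $\square$

*Proof of Theorem 1(i).* Let $x\in\Omega\cap\operatorname{supp}k$ lie at distance $\delta\ge4m$ from $\partial\Omega$. In $B(x,\delta/2)$, $Y$ is the stress of a solution of the homogeneous elasticity system, and its squared $L^2$ norm is at most $Cm\delta$ by Lemma 7(i). Interior estimates give $|Y(x)|^2\le Cm/\delta\le C$.

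The rest of $\omega\cap\operatorname{supp}k$ is covered by $O(1/m)$ boxes $R_{4m}$. For each of them, Lemma 7(i) gives $\int_{R_{24m}}|\sigma_\omega|^2\le Cm^2$, and Theorem 4 gives $|R_{4m}\cap\{|\sigma_\omega|>t\}|\le Cm^2t^{-4}$. Summing proves (2). Then
$$\int k|Y|^p\le C\|Y\|^2+Cm\int_1^\infty t^{p-5}dt\le\frac{Cm}{4-p},$$
and Lemma 7(ii) ends the proof. $\square$

### 4.2. The lower bound

We use a row of notches. Averaging over their depth avoids any computation of stress intensity factors.

*Proof of Theorem 1(ii).* Near an active point, $\chi$, $k$ and $|\alpha|$ are bounded below by some $c_0\in(0,1]$. Let $\ell=c_0m$. On a fixed smaller arc, choose points $s_i$ with spacing $\ell$; their number is of order $1/m$. For $|a|\le\ell$ and $M\ge4$, set
$$v_{a,M}(s)=-\max_i\,(a-M|s-s_i|)_+\ \in\mathcal V_m ,$$
and let $\sigma_{a,M}$ be the corresponding stress. The shapes increase with $M$ and decrease with $a$. By (3), $\sigma_{a,M}$ has an $L^2$ limit $\sigma_a$ as $M\to\infty$. Moreover, $\mathcal C(a)=\|\sigma_a\|^2$ is nondecreasing and $\|\sigma_b-\sigma_a\|^2=|\mathcal C(b)-\mathcal C(a)|$. In particular, $a\mapsto\sigma_a$ is measurable. For $a\le0$, $\sigma_a=\sigma_\Omega$.

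• *The notches increase the compliance by at least $cm$.* The Airy function $z$ of $\sigma_\Omega-\sigma_{\ell/2,M}$ vanishes for $y>0$. Near the segment $\{s=s_i,\ -\ell/2<y<0\}$, it coincides with that of $\sigma_\Omega$, so $|\nabla z|\ge c|y|$ on this segment. The trace and Poincaré inequalities in the box $R_{\ell/2}$ centered at $s_i$ give $c\ell^3\le C\ell\int_{R_{\ell/2}}|\nabla^2z|^2$. Summing over $i$ and letting $M\to\infty$,
$$\mathcal C(\ell/2)-\mathcal C(0)\ge cm .\tag{12}$$

• *This increase is controlled by the energy at each scale around the tips.* Let $|a|\le\ell/2$ and $0<t\le\ell/16$. Let $x_i$ be the point of coordinates $(s_i,-a)$, and let $\mathcal O_{t,a}=\bigcup_i\{2t<|x-x_i|<4t\}$. Multiply the Airy function $\varphi$ of $\sigma_{a,M}$ by a standard cutoff, equal to $0$ in the discs $B(x_i,2t)$ and to $1$ outside the discs $B(x_i,4t)$. The notches of parameters $(a+t,2M)$ are contained in the union of the old notches and the discs $B(x_i,2t)$. The new stress is thus admissible for them.

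Each annulus is crossed by a radial segment on which $\varphi$ and $\nabla\varphi$ vanish. By Poincaré's inequality, the energy of the new stress is at most $\|\sigma_{a,M}\|^2+C\int_{\mathcal O_{t,a}}|\sigma_{a,M}|^2$. Letting $M\to\infty$,
$$\mathcal C(a+t)-\mathcal C(a)\le C\int_{\mathcal O_{t,a}}|\sigma_a|^2dx .$$

• *Summation over the scales.* The integral of the left-hand side over $|a|<\ell/2$ is at least $t(\mathcal C(\ell/2)-\mathcal C(0))$. By (12), the mean over $a$ of $\int_{\mathcal O_{t,a}}|\sigma_a|^2$ is at least $ct$. Since $|\mathcal O_{t,a}|\le Ct^2/m$, Hölder's inequality yields
$$\frac1\ell\int_{-\ell/2}^{\ell/2}\int_{\mathcal O_{t,a}}|\sigma_a|^p\,dx\,da\ge c_p\,m\,(t/\ell)^{(4-p)/2},$$
where $c_p>0$ is bounded below for $p\in[2,4]$. For $t=2^{-i}\ell$, $i\ge4$, the sets $\mathcal O_{t,a}$ are disjoint and contained in $L\cap\{k\ge c_0\}$. We sum over $i$, and apply Fatou's lemma as $M\to\infty$ for each $a$. This gives
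$$\sup_{v\in\mathcal V_m}\int_Lk|\sigma_{\Omega_v}|^p\,dx\ge c_0c_p\,m\sum_{i\ge4}2^{-i(4-p)/2}.$$
The series diverges for $p\ge4$, and is at least $c/(4-p)$ for $2\le p<4$. In the latter case we conclude by Lemma 7(ii), since $\int_Lk|\sigma_\Omega|^p$ and $\tilde{\mathcal J}_m-S(\Omega)$ are at most $Cm$. $\square$

**Remark 2.** Since $S$ increases with $k$, the conclusion $\mathcal J_m=+\infty$ persists when $k$ is the characteristic function of a set containing an active point in its interior. This is the type of weight used with $p=5$ in [1, Section 5.2.4]. For shapes meeting our assumptions, the continuous worst-case functional behind that test is infinite.

### 4.3. Validity of the linearization for $p=2$

*Proof of Theorem 2(i).* Applying (1) to smooth approximations of $\chi\operatorname{sgn}G$ gives $\mathcal J_m\ge\tilde{\mathcal J}_m-o(m)$. For the converse, consider any sequence $m\to0$ and shapes $\omega=\Omega_v$, $v\in\mathcal V_m$. Let $\Omega^\pm=\Omega_{\pm m\chi}$, so that $\Omega^-\subset\omega\subset\Omega^+$. Set
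$$Z=\sigma_{\Omega^+}-\sigma_\omega,\qquad Z^-=\sigma_{\Omega^+}-\sigma_{\Omega^-},$$
and let $z,z^-$ be their Airy functions. The field $Z$ is orthogonal to $\Sigma_0(\omega)$, and $\|Z\|^2\le Cm$ by Lemma 7. Along a subsequence, $|Z|^2dx/m$ converges weakly to a measure $\nu$ on $\Omega\cup U$.

• *The measure $\nu$ is carried by $\Gamma$, and $\nu\le2\chi\alpha^2ds$.* Any weak limit of $Z/\sqrt m$ belongs to $\Sigma_0(\Omega)$. It also has the form $Ae(w)$ with $w\in H^1_{\Gamma_D}(\Omega)^2$, because $Z$ has this form in $\Omega^-$, where Korn's inequality is uniform in $m$. This limit is therefore zero. It follows that $Z/\sqrt m\to0$ locally uniformly in $\Omega$, by interior regularity, and that $z/\sqrt m\to0$ in $H^1_{loc}(U)$. The same applies to $z^-$.

For $0\le\zeta\in C_c^\infty(U)$, $\zeta(z-z^-)$ is a test function for $\omega$. Hence $\int\zeta|Z|^2=\int\zeta Z:Z^-+o(m)$, and
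$$\int\zeta|Z|^2\le\int\zeta|Z^-|^2+o(m)=2m\int_\Gamma\zeta\chi\alpha^2ds+o(m).$$
In the last step, we used that $Z^-=\sigma_{\Omega^+}$ in $\Omega^+\setminus\Omega^-$, while $Z^-=O(m)$ in $\Omega^-\cap\operatorname{supp}\zeta$.

• *Expression of the cost in terms of $\nu$.* Let $\varepsilon>0$, and take $\gamma\in C_c^\infty(U)$ equal to $\alpha\beta/(\alpha^2+\varepsilon^2)$ on $\Gamma_0$. Then $|\alpha(\beta-\gamma\alpha)|\le C\varepsilon$ on $\Gamma_0$. Denote by $\varphi^+$ the Airy function of $\sigma_{\Omega^+}$, and write $\tau_{\Omega^+}=\mathcal A(\gamma\varphi^+)+\tau_1$. Since $\gamma(\varphi^+-z)$ is a test function for $\omega$,
$$\langle\mathcal A(\gamma\varphi^+),Z\rangle=\int\nabla^2(\gamma z):\nabla^2z=m\int\gamma\,d\nu+o(m).$$
As in (9), $\tau_1^\flat\in\Sigma_0(\omega)$ and $|\tau_1-\tau_1^\flat|\le\big(C|\beta-\gamma\alpha|(s)+O(m)\big)1_L$, with $C$ independent of $\varepsilon$. By the Cauchy–Schwarz inequality and the first step, $|\langle\tau_1,Z\rangle|\le C\varepsilon m+o(m)$.

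By (6), $|(k-\gamma)\alpha^2+G|\le C\varepsilon$ on $\Gamma_0$. Formula (4), in which $D=|Z|^2$, now gives
$$S(\omega)-S(\Omega^+)\le m\int(k-\gamma)\,d\nu+C\varepsilon m+o(m)\le2m\int_\Gamma\chi\,(-G)_+\,ds+C\varepsilon m+o(m).$$
We add $S(\Omega^+)=S(\Omega)+m\int_\Gamma\chi G\,ds+o(m)$, note that $G+2(-G)_+=|G|$, and let $\varepsilon\to0$. $\square$

### 4.4. Failure of the linearization for $2<p<4$

No sharp notch is needed here. A gentle ripple, with wavelength proportional to $m$, is enough.

*Proof of Theorem 2(ii).* Center the coordinates at an active point $x_0$ where $G=0$. Let $\kappa,\delta>0$ be small, and set $\ell=\chi(x_0)m/(4\kappa)$. We let $m\to0$ first. In this proof, $c,C$ are independent of $\kappa,\delta$, whereas the terms $O(\cdot)$ and $o(\cdot)$ may depend on them.

• *Construction of the perturbation.* The function $G$ is smooth near $x_0$. We can thus choose a smooth $v_0$, compactly supported in $\{\chi>0\}$ and vanishing on the arc $|s|<2\delta$, such that $|v_0|\le\chi$ and $\int Gv_0\ge\int\chi|G|-C\delta^2$. By (1), the shape $\omega_0=\Omega_{mv_0}$ satisfies
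$$S(\omega_0)\ge\tilde{\mathcal J}_m-C\delta^2m-o(m).\tag{13}$$
Write $\sigma=\sigma_{\omega_0}$ and $\tau=\tau_{\omega_0}$. In $R_{3\delta/2}\cap\{y\le0\}$, their Airy functions are $\frac12\alpha_my^2$ and $\frac12\beta_my^2$. The functions $\alpha_m,\beta_m$ are bounded with all their derivatives, uniformly in $m$. For small $m$, they are within $C\delta$ of $\alpha(x_0),\beta(x_0)$.

For $y\le0$, define
$$b=\vartheta(2s/\delta)\,\vartheta(2y/\delta),\qquad\rho=\kappa\ell\,b\,\big(e^{y/\ell}\cos(s/\ell)-1\big).$$
As $|\nabla\rho|\le C\kappa$ for small $m$, the equation $y=\rho(s,y)$ defines a Lipschitz graph $y=v_1(s)\in[-2\kappa\ell,0]$. We have $mv_0+v_1\in\mathcal V_m$ and $\omega:=\Omega_{mv_0+v_1}\subset\omega_0$.

• *Approximation of the stress.* In $R_\delta$, replace the two Airy functions by $\frac12\alpha_m(y-\rho)^21_\omega$ and $\frac12\beta_m(y-\rho)^21_\omega$. This produces fields $\hat\sigma\in\Sigma(\omega)$ and $\hat\tau\in\Sigma_0(\omega)$. With $h=\ell ye^{y/\ell}\cos(s/\ell)$, we have
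$$\tfrac12(y-\rho)^2-\tfrac12y^2=-\kappa bh+\big(\kappa\ell by+\tfrac12\rho^2\big).$$
The product of the last bracket with $\alpha_m$ or $\beta_m$ has Hessian bounded by $C\kappa^2e^{y/\ell}+O(\ell)$. The $L^2$ norm of this Hessian is thus at most $C\kappa^2\sqrt{\delta\ell}$ for small $m$.

Since $(\partial_s^2+\partial_y^2)^2h=0$, we have $\Delta^2(\alpha_mbh)=O(\ell^{-1}e^{y/2\ell})$. If $\eta\in\Sigma_0(\omega)$ has Airy function $\phi$, then $|\phi(s,y)|\le|y|^{3/2}\|\partial_y^2\phi(s,\cdot)\|_{L^2}$, and so
$$\int_\omega A^{-1}\mathcal A(\alpha_mbh):\eta=\int\phi\,\Delta^2(\alpha_mbh)=O(\ell^{3/2})\|\eta\| .$$
For $\eta=\hat\sigma-\sigma_\omega$, we have $\|\eta\|^2=\langle\hat\sigma-\sigma,\eta\rangle$, whence $\|\hat\sigma-\sigma_\omega\|\le C\kappa^2\sqrt{\delta\ell}$. Setting $P=-b\,\mathcal Ah$, which is bounded by $Ce^{y/2\ell}$, we arrive at
$$\|\sigma_\omega-\sigma-\kappa\alpha_mP\|_{L^2(\omega)}+\|\hat\tau-\tau-\kappa\beta_mP\|_{L^2(\omega)}\le C\kappa^2\sqrt{\delta\ell}.\tag{14}$$

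• *Evaluation of the cost.* Apply (4) with $\eta=\hat\tau$. On $\omega_0\setminus\omega$, the total integrand equals $(p-1)k|\sigma|^p-A^{-1}\tau:\sigma$. This is bounded by $C\delta$, because $G(x_0)=0$, and $|\omega_0\setminus\omega|\le C\kappa\delta\ell$.

On $\omega$, bound the convex function $D(\sigma,\cdot)$ from below by its tangent at $\sigma+\kappa\alpha_mP$, whose slope is at most $C\kappa|P|$. Then use (14), expand $j$ to second order, and freeze the coefficients at $x_0$. There $\alpha\beta=(p-1)k|\alpha|^p$, by (6). With $P_{ss}=Pe_s\cdot e_s$, the result is
$$S(\omega)-S(\omega_0)\ge\kappa^2\,(k|\alpha|^p)(x_0)\,\mathcal Q-C(\kappa^3\delta+\kappa\delta^2)\ell,$$
$$\mathcal Q=\int_{y<0}\Big(\frac p2|P|^2+\frac{p(p-2)}2P_{ss}^2-(p-1)A^{-1}P:P\Big)dx .$$
Writing $t=y/\ell$, we have
$$h_{yy}=(2+t)e^t\cos(s/\ell),\qquad h_{sy}=-(1+t)e^t\sin(s/\ell),\qquad h_{ss}=-te^t\cos(s/\ell).$$
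Let $I_\delta=\int b(s,0)^2ds\ge\delta$. Up to errors $o(\ell)$, direct integration gives
$$\int P_{ss}^2=\tfrac58\,\ell I_\delta,\qquad\int|P|^2=\ell I_\delta,\qquad\int\det P=0 .$$
Therefore
$$\mathcal Q=\frac{(p-2)(5p-8)}{16}\,\ell I_\delta+o(\ell),$$
and the coefficient is positive for $p>2$. Together with (13) and the definition of $\ell$, this gives
$$\liminf_{m\to0}\frac{\mathcal J_m-\tilde{\mathcal J}_m}m\ge c\kappa\delta-C\kappa^2\delta-C\delta^2 .$$
The right-hand side is positive if we choose first $\kappa$, then $\delta$, small enough. $\square$

**Example 1.** Fix $2<p<4$. Let $\Omega=\{1<|x|<2\}$, with $\Gamma_D=\emptyset$, $g=n$ on the outer circle, and $\chi=1$ on the inner circle $\Gamma$. If the inner radius is changed to $r$, Lamé's solution gives
$$|\sigma|^2=2\Big(\frac4{4-r^2}\Big)^2\Big(1+\frac{r^4}{|x|^4}\Big),$$
which increases with $r$. For a radial weight,
$$\frac{dS}{dr}\Big|_{r=1}=-\int_\Gamma k|\sigma|^pds+\int_\Omega k\,\partial_r|\sigma|^pdx .$$
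This is negative if $k$ attains its maximum on $\Gamma$ and is supported close enough to $\Gamma$. It is positive if $k\not\equiv0$ is supported inside $\Omega$. It therefore vanishes for a positive combination of two such weights, and then $G\equiv0$ by symmetry. For this criterion, $\tilde{\mathcal J}_m=S(\Omega)$ for every $m$. Yet Theorems 1 and 2 show that $cm\le\mathcal J_m-S(\Omega)\le Cm$ for small $m$.

## 5. Worst-case stress in three space dimensions

In three dimensions, a graph can describe a slit which is bridged by thin ligaments. These concentrate a fixed amount of energy in a vanishing volume.

*Proof of Theorem 3.* Assume that $\mathcal J_m<\infty$, and let $x_0$ be an active point. Since $\sigma_\Omega n=0$ on $\Gamma$, there is a unit tangent vector $\mathbf e$ such that $\sigma_\Omega(x_0)\mathbf e\ne0$. Choose coordinates $(s_1,s_2)$ on $\Gamma$, centered at $x_0$, so that the surface $\{s_1=0\}$ has normal $\mathbf e$ at $x_0$. Fix $a>0$ so small that $a\le m\chi$ and $k\ge c$ on the closure of
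$$R=\{|s_1|<2a,\ |s_2|<2a,\ -2a<y<0\}.$$
For $\delta=a/N$, with $N$ a large integer, set $w=\delta e^{-1/\delta}$ and
$$K=\{s_1=0,\ |s_2|\le a,\ -a\le y\le0\},\qquad K_\delta=\{x\in K:\ \operatorname{dist}(s_2,\delta\mathbb Z)\ge w\}.$$
The set $\Omega\setminus K$ is connected and, up to a null set, it is a finite union of Lipschitz domains. Korn's inequality thus holds in $H^1(\Omega\setminus K)^3$, hence uniformly in its subspaces $H^1(\Omega\setminus K_\delta)^3$. Let $u_*$ and $u_\delta$ be the equilibrium displacements of $\Omega\setminus K$ and $\Omega\setminus K_\delta$, and let $\sigma_\delta=Ae(u_\delta)$.

• *The fields $\sigma_\delta$ are bounded in $L^p(R)$.* For large $M$, the profile $v_M=-(a-M\operatorname{dist}(s,K_\delta\cap\Gamma))_+$ belongs to $\mathcal V_m$, and $\Omega_{v_M}$ increases to $\Omega\setminus K_\delta$. By (3), the stresses converge in $L^2$. By Korn's inequality in each $\Omega_{v_M}$, their limit is $Ae(u)$ for some $u\in H^1_{loc}(\Omega\setminus K_\delta)^3$ vanishing on $\Gamma_D$. As $e(u)\in L^2$, we have $u\in H^1$ in each Lipschitz piece. Test fields on $\Omega\setminus K_\delta$ restrict to $\Omega_{v_M}$, so the equilibrium equation passes to the limit, and $u=u_\delta$. Fatou's lemma gives $\int k|\sigma_\delta|^p\le\mathcal J_m$.

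• *In the limit, the ligaments transmit no force.* Let $r$ be the distance from $(s_1,s_2)$ to $\{0\}\times\delta\mathbb Z$. Let $\psi_\delta$ equal $1$ for $r\le w$, equal $0$ for $r\ge\delta/2$, and be affine in $\log r$ in between. Then
$$\int_R|\nabla\psi_\delta|^2\le\frac C{\delta\log(\delta/2w)}\le C .$$
Let $\zeta$ be a smooth function on $\overline\Omega$, equal to $1$ near $K$ and to $0$ in $\Omega\setminus R$. For any bounded $\phi\in H^1_{\Gamma_D}(\Omega\setminus K)^3$, the field $(1-\zeta\psi_\delta)\phi$ is admissible for $\Omega\setminus K_\delta$. Hence
$$\int\sigma_\delta:e(\phi)-\int_{\Gamma_N}g\cdot\phi=\int\sigma_\delta:e(\zeta\psi_\delta\phi).$$
The field $e(\zeta\psi_\delta\phi)$ is bounded in $L^2$ and vanishes outside a subset of $R$ of volume $O(\delta)$. Since $p>2$, the right-hand side tends to $0$, by Hölder's inequality and the first step. Bounded fields being dense, $u_\delta\rightharpoonup u_*$ in $H^1(\Omega\setminus K)^3$. The energies $\int_{\Gamma_N}g\cdot u_\delta$ converge as well, so the convergence is strong.

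• *In the limit, the slit does not open.* On $\{0<s_1<a,\ |s_2|<a,\ -a<y<0\}$, set
$$f_\delta(s_1,s_2,y)=u_\delta(s_1,s_2,y)-u_\delta(-s_1,s_2,y).$$
These fields converge strongly in $H^1$, and their traces vanish on $K\setminus K_\delta$. In a square of side $\delta$, a function which vanishes on a boundary segment of length $w$ satisfies the classical capacitary inequality $\int|f|^2\le C\delta^2\log(\delta/w)\int|\nabla f|^2$. We apply it in the squares $(0,\delta)\times(i\delta,(i+1)\delta)$ and integrate in $y$. Since $\delta\log(\delta/w)=1$,
$$\int_K|f_\delta|^2\le\frac C\delta\int_{s_1<\delta}|f_\delta|^2+C\delta\int_{s_1<\delta}|\nabla f_\delta|^2\le C\int_{s_1<\delta}|\nabla f_\delta|^2 .$$
The right-hand side tends to $0$ by strong convergence.

Thus $u_*$ has no jump across $K$. It belongs to $H^1(\Omega)^3$, and so it equals $u_\Omega$. But $u_*$ is traction free on $K$, which forces $\sigma_\Omega(x_0)\mathbf e=0$. This contradicts the choice of $\mathbf e$. $\square$
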